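\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\dkt}{\mathrm{d_{kt}}}
\newcommand{\cost}{\textup{\texttt{time}}}
\newcommand{\Rec}{$(\D,\w)$\textsc{-Recommendation}}
\newcommand{\Cl}{\mathcal{C}_{\mathrm{late}}}
\newcommand{\Ce}{\mathcal{C}_{\mathrm{early}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\psiM}{\psi_{\mathrm{MM}}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\DeclareMathOperator{\score}{score}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}

\title{Time-to-Rank Is Hard for Two Components:\\[0.2em]
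\large A Dichotomy for Plackett-Luce and Mallows Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a voting platform knows the distribution of a user's preferences, and must choose the list that she will then sort by hand. If dragging an alternative takes time proportional to the distance dragged, the best list minimizes the expected Kendall's Tau distance to her ranking. Li et al.\ (2019) showed that this problem is easy for a single Plackett-Luce or Mallows model and NP-complete for mixtures of four. The recent hardness of Kemeny aggregation for three voters lowers four to three. We prove that \emph{two} components suffice, and determine the complexity for \emph{every} fixed vector of positive rational mixing weights. A Plackett-Luce mixture with at least two components gives an NP-complete problem unless its weights are $(\frac12,\frac12)$, in which case sorting solves it. The same dichotomy holds for Mallows mixtures with a common dispersion. When the dispersions may differ, the exception disappears. No hard case has a fully polynomial-time approximation scheme unless $\mathrm{P}=\mathrm{NP}$.
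\end{abstract}

\section{Introduction}

Many online polls show the user a list and let her drag its entries into the order she prefers. The effort this takes depends on the list she starts from. \citet{Li19} formalized the choice of that list as \Rec{}: the user's ranking is drawn from a distribution $\D$, a move by $\ell$ positions takes time $\w(\ell)$, and the platform minimizes the expected \emph{time-to-rank}. For linear $\w$, an optimal list is a Kemeny median of $\D$.

\citet{Li19} studied this problem for mixtures of $k$ Plackett-Luce or Mallows models. They gave an exact algorithm for $k=1$, a polynomial-time approximation scheme (PTAS) for all $k$, and an NP-completeness theorem for $k=4$. Their reduction concentrates each component on one ranking and appeals to the hardness of Kemeny aggregation for four voters \citep{Dwork01}. \citet{Peters26} and \citet{Madarasi26} have since proved hardness for three voters, so the same approach now reaches $k=3$.

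That approach cannot reach $k=2$, because with two weighted voters the ranking of the heavier one is optimal. If two components are hard, then the hardness must come from the noise inside the components. We show that it does.

\paragraph{Our Contributions} We classify the problem for all fixed mixing weights (Table~\ref{tab:results}).
\begin{itemize}
\item On the \emph{hardness} side, we prove NP-completeness for two Plackett-Luce components with any unequal weights, for two Mallows components with any weights, and for three or more components of either kind with any weights (Theorem~\ref{thm:hard}). The number two is optimal unless $\mathrm P=\mathrm{NP}$. For Plackett-Luce mixtures, hardness extends to affine drag times (Corollary~\ref{cor:affine}).
\item On the \emph{approximation} side, the same reduction rules out a fully polynomial-time approximation scheme (FPTAS) in each of these cases.
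\item On the \emph{algorithmic} side, we observe that two equally weighted Plackett-Luce components can be handled by sorting, as can two equally weighted Mallows components with a common dispersion (Theorem~\ref{thm:exact}). In both families, this is the only tractable weight vector with $k\ge2$.
\end{itemize}

\subsection{Overview of Our Reduction}

The alternatives form two tiers. The lighter component is nearly deterministic and ranks the first tier above the second. The heavier component is nearly indifferent within each tier, and favors the second tier by just enough to cancel the lighter one. Comparisons within a tier are therefore decisive, while comparisons across tiers are near-ties that we can tune.

Each tier contains a chain of large blocks. A good ranking merges the two chains, and the merge can be pictured as a staircase with $N$ steps, each of which can be flipped for free. The flips encode a truth assignment. Each constraint is a single alternative, whose best position is found by optimizing a linear function over the corners of a suffix or a prefix of the staircase. We choose the block sizes so that the best corners are exactly those that satisfy the constraint. Such a choice exists, with polynomial sizes, for the noncrossing constraints that come from a planar monotone formula.

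\paragraph{Additional Related Work}
Representing variables by large blocks and clauses by single alternatives is an idea of \citet{Conitzer06}, as is Lemma~\ref{lem:blocks}. \citet{Peters26} and \citet{Madarasi26} use the same architecture. Our additions are the staircase, the choice of its corners, and its realization by two components. The pairwise comparisons of a two-component mixture follow an additive difference model in the sense of \citet{Tversky69}, who showed that such models are usually intransitive. The transitivity behind Theorem~\ref{thm:exact} is an instance of the exception he identified for two attributes. The PTAS of \citet{Li19} rests on that of \citet{KS07}.

\section{Preliminaries}

Let $A$ be a set of $m$ alternatives. A \emph{ranking} is a linear order on $A$. We write $a\succ_\sigma b$ if $\sigma$ puts $a$ before $b$, and $\rank(\sigma,a)$ for the position of $a$, starting from $1$. The Kendall's Tau distance $\dkt(\sigma,\tau)$ counts the pairs that $\sigma$ and $\tau$ order differently.

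\begin{definition}[Plackett-Luce model; \citealp{Luce59,Plackett75}]
Given positive parameters $(\theta_a)_{a\in A}$, a ranking is drawn from the top down, each time choosing a remaining alternative with probability proportional to its parameter.
\end{definition}

Scaling the parameters does not change the model, so we do not normalize them.

\begin{definition}[Mallows model; \citealp{Mallows57}]
Given a reference ranking $\sigma^*$ and a dispersion $\phi\in(0,1]$, a ranking $\tau$ is drawn with probability proportional to $\phi^{\dkt(\tau,\sigma^*)}$.
\end{definition}

A $k$-mixture with \emph{mixing weights} $\bg=(\gamma_1,\dots,\gamma_k)$ draws from its $i$th component with probability $\gamma_i$. Mixing weights are positive rationals that sum to one. We write $k$-PL and $k$-MM for the two kinds of mixture. The parameters of the components, including the dispersions, are part of the input, and numbers are rationals written in binary.

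\begin{definition}[Margins and score]
A \emph{margin matrix} is a real function $\mu$ on ordered pairs of alternatives with $\mu(a,b)=-\mu(b,a)$. We put $\score_\mu(\sigma)=\sum_{a\succ_\sigma b}\mu(a,b)$ and $\opt(\mu)=\max_\sigma\score_\mu(\sigma)$. The margin matrix of a distribution $\D$ is
\[
\mu_\D(a,b)=\Pr_{\tau\sim\D}(a\succ_\tau b)-\Pr_{\tau\sim\D}(b\succ_\tau a).
\]
\end{definition}

By linearity of expectation,
\begin{equation}\label{eq:score}
\E_{\tau\sim\D}[\dkt(\sigma,\tau)]=\frac12\binom m2-\frac12\score_{\mu_\D}(\sigma).
\end{equation}

We write $\cost_\w(\sigma,\tau)$ for the time needed to turn $\sigma$ into $\tau$. We use the sorting model of \citet{Li19} only through their Theorem~1. For the \emph{linear} weight function $\w(\ell)=\ell$, it gives $\cost_\w=\dkt$. For an \emph{affine} one, $\w(\ell)=c_1\ell+c_0$, it gives $\cost_\w=c_1\dkt+c_0\cdot\#\mathrm{moves}$, where $\#\mathrm{moves}\le m$ is the number of drag-and-drop operations.

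\section{Modeling a Formula by Margins}\label{sec:model}

In this section we turn a formula into a margin matrix that two components can approximate. Let $\Phi$ be an instance of \textsc{Planar Monotone 3-SAT} (Proposition~\ref{prop:sat}). Its variables lie on a line, with the all-positive clauses drawn above the line and the all-negative clauses below it, without crossings.

\subsection{Sites and Constraints}

Go through the variables from left to right. For each variable, create one \emph{site} for each positive occurrence, then a \emph{master} site, and then one site for each negative occurrence. Occurrences are taken in their left-to-right order in the drawing. Number the sites $1,\dots,N$ in order of creation. We define two families of sets of sites, called \emph{constraints}.
\begin{itemize}
\item $\Cl$ contains the pair $\{o,v\}$ for each positive occurrence $o$ with master $v$, and the set of occurrences of each negative clause.
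\item $\Ce$ contains the pair $\{v,o\}$ for each negative occurrence $o$ with master $v$, and the set of occurrences of each positive clause.
\end{itemize}
There are at most $2N$ constraints. A \emph{labeling} declares each site \emph{early} or \emph{late}. It satisfies $C\in\Cl$ if $C$ contains a late site, and $C\in\Ce$ if $C$ contains an early site.

\begin{lemma}\label{lem:label}
$\Phi$ is satisfiable if and only if some labeling satisfies all constraints.
\end{lemma}

The next lemma is where planarity is used. It lets us describe a constraint by one endpoint and one slope.

\begin{lemma}\label{lem:heights}
One can compute in polynomial time functions $h,h'\colon[N]\to\{1,\dots,5N^3\}$ and integers $\alpha_C$ with $|\alpha_C|\le3N^2$ such that
\begin{itemize}
\item each $C\in\Cl$ is exactly the set of minimizers of $h(j)+\alpha_Cj$ over $\min C\le j\le N$, and
\item each $C\in\Ce$ is exactly the set of minimizers of $h'(j)+\alpha_Cj$ over $1\le j\le\max C$.
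\end{itemize}
\end{lemma}

\subsection{The Two Tiers}

From now on, asymptotic notation refers to $N\to\infty$, and hidden constants depend only on the mixing weights. By adding unused variables, we may assume that $N$ is sufficiently large. Set
\[
U=N^7,\qquad B=N^{15},\qquad \eta=N^{-12},\qquad \eps=N^{-32}.
\]
Let $p_0=q_0=0$ and, for $j\in[N]$,
\begin{equation}\label{eq:pq}
q_j=p_{j-1}+B-Uh(j),\qquad p_j=q_{j-1}+B-Uh'(j).
\end{equation}
By induction, $p_j$ and $q_j$ are within $5N^3Uj\le5N^{11}$ of $Bj$. In particular, all increments $p_j-p_{j-1}$ and $q_j-q_{j-1}$ lie in $[B/2,2B]$.

\paragraph{Alternatives}
The first tier $X$ is a list of blocks $P_1,\dots,P_N$, where $|P_j|=p_j-p_{j-1}$, with one further alternative $c_C$ for each constraint $C$. If $C\in\Cl$, we insert $c_C$ in the gap just before $P_{\min C}$. If $C\in\Ce$, we insert it in the gap just after $P_{\max C}$. Alternatives inserted in the same gap are ordered arbitrarily. The second tier $Y$ is a list of blocks $Q_1,\dots,Q_N$, where $|Q_j|=(q_j-q_{j-1})/\eps$. Listing $X$ and then $Y$ gives the \emph{list order} $a_1,\dots,a_M$. Note that $|X|=O(N^{16})$ and $|Y|=O(N^{16}/\eps)$.

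\paragraph{Margins}
Each alternative has a \emph{level} in $[-2,2]$:
\[
s(a)=\begin{cases}
-\eta j&\text{if }a\in P_j\cup Q_j,\\
-1+U\alpha_C/B&\text{if }a=c_C\text{ with }C\in\Cl,\\
\phantom{-}1+U\alpha_C/B&\text{if }a=c_C\text{ with }C\in\Ce.
\end{cases}
\]
The \emph{ideal} margin matrix $\mu^*$ is given, for $i<j$, by
\[
\mu^*(a_i,a_j)=\begin{cases}
1&\text{if $a_i$ and $a_j$ are in the same tier},\\
\eps\,(s(a_i)-s(a_j))&\text{otherwise}.
\end{cases}
\]

\begin{lemma}\label{lem:ideal}
One can compute in polynomial time a rational $S^*$ such that $\opt(\mu^*)\ge S^*+U/2$ if $\Phi$ is satisfiable, and $\opt(\mu^*)\le S^*-U/2$ otherwise.
\end{lemma}

\begin{definition}[Realization]
A margin matrix $\nu$ on $X\cup Y$ is a \emph{realization} if $\nu-\mu^*$ is $O(\eps)$ on pairs within a tier and $O(\eps^2)$ on pairs across tiers, uniformly over pairs.
\end{definition}

\begin{lemma}\label{lem:robust}
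Given $\Phi$ and a rational realization $\nu$, one can compute in polynomial time a rational $S$ such that $\opt(\nu)\ge S+1$ if $\Phi$ is satisfiable, and $\opt(\nu)\le S-1$ otherwise.
\end{lemma}

These four lemmas are proved in Sections~\ref{app:sites}--\ref{app:robust}.

\section{The Recommendation Problem and Theoretical Results}

\begin{definition}[\Rec{}; \citealp{Li19}]
The input is a distribution $\D$ over rankings, a weight function $\w$, and a rational $\delta$. The question is whether some ranking $\sigma$ has $\E_{\tau\sim\D}[\cost_\w(\sigma,\tau)]\le\delta$.
\end{definition}

\begin{table}[ht]
\centering\small
\begin{tabular}{lcccc}
\toprule
Distribution $\D$ & $k=1$ & $k=2$, equal & $k=2$, unequal & $k\ge3$\\
\midrule
$k$-PL & Poly & Poly & NP-c & NP-c\\
$k$-MM, common dispersion & Poly & Poly & NP-c & NP-c\\
$k$-MM & Poly & NP-c & NP-c & NP-c\\
\bottomrule
\end{tabular}
\caption{Complexity for linear $\w$. Each entry holds for every fixed vector of mixing weights in its column. The column $k=1$ is due to \citet{Li19}. The other columns follow from Theorems~\ref{thm:exact} and~\ref{thm:hard}. Earlier hardness results need $k\ge3$.}
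\label{tab:results}
\end{table}

We begin with the two tractable cases beyond a single component.

\begin{theorem}[\textbf{Exact algorithms}]\label{thm:exact}
Let $\w$ be linear and $\bg=(\frac12,\frac12)$. An optimal recommendation is obtained
(a) for $2$-PL, by sorting the alternatives in decreasing order of $\theta^{(1)}_a\theta^{(2)}_a$, and
(b) for $2$-MM with a common dispersion, by sorting them in increasing order of the sum of their ranks in the two reference rankings.
\end{theorem}

Our main result is that all remaining cases are hard.

\begin{theorem}[\textbf{Hardness from two components}]\label{thm:hard}
Fix $k\ge2$ and mixing weights $\bg=(\gamma_1,\dots,\gamma_k)$, and let $\w$ be linear. \Rec{} is NP-complete for each of the following classes of mixtures with weights $\bg$:
\begin{itemize}
\item[(a)] $k$-PL, provided that $\bg\ne(\frac12,\frac12)$;
\item[(b)] $k$-MM with a common dispersion, provided that $\bg\ne(\frac12,\frac12)$;
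\item[(c)] $k$-MM, with no condition on $\bg$.
\end{itemize}
In each case, minimizing the expected time has no FPTAS unless $\mathrm P=\mathrm{NP}$.
\end{theorem}

For example, the weights $(0.51,0.49)$ and $(0.99,0.01)$ are both hard, although each is close to a tractable case. The proof does not use the hardness of Kemeny aggregation for any number of voters.

In the experiments of \citet{Li19}, the number of moves also helps to predict sorting time. For Plackett-Luce mixtures, including this term does not remove the hardness.

\begin{corollary}[\textbf{Affine weights}]\label{cor:affine}
Fix $k\ge2$, mixing weights $\bg\ne(\frac12,\frac12)$, and rationals $c_1>0$ and $c_0\ge0$. \Rec{} is NP-hard for $k$-PL with weights $\bg$ and $\w(\ell)=c_1\ell+c_0$.
\end{corollary}

The proofs are in Sections~\ref{app:exact}--\ref{app:affine}.

\section{Conclusion and Future Work}

Optimal recommendation is intractable for two Plackett-Luce or Mallows components, and Table~\ref{tab:results} lists all exceptions among fixed mixing weights. Our instances use a Plackett-Luce component with widely separated parameters, or Mallows dispersions that tend to one. We leave open the complexity of two components when the ratios of the parameters are bounded, or when the dispersions are fixed constants. It would also be interesting to know whether the cases of Theorem~\ref{thm:exact} remain tractable for affine weight functions.

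\begin{thebibliography}{11}

\bibitem[Conitzer(2006)]{Conitzer06}
Vincent Conitzer. Computing Slater rankings using similarities among candidates. In \emph{Proceedings of AAAI}, pages 613--619, 2006.

\bibitem[de~Berg and Khosravi(2012)]{dBK12}
Mark de~Berg and Amirali Khosravi. Optimal binary space partitions for segments in the plane. \emph{International Journal of Computational Geometry \& Applications}, 22(3):187--205, 2012.

\bibitem[Dwork et~al.(2001)]{Dwork01}
Cynthia Dwork, Ravi Kumar, Moni Naor, and D.~Sivakumar. Rank aggregation methods for the Web. In \emph{Proceedings of WWW}, pages 613--622, 2001.

\bibitem[Kenyon-Mathieu and Schudy(2007)]{KS07}
Claire Kenyon-Mathieu and Warren Schudy. How to rank with few errors. In \emph{Proceedings of STOC}, pages 95--103, 2007.

\bibitem[Li et~al.(2019)]{Li19}
Haoming Li, Sujoy Sikdar, Rohit Vaish, Junming Wang, Lirong Xia, and Chaonan Ye. Minimizing time-to-rank: A learning and recommendation approach. arXiv:1905.11984, 2019.

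\bibitem[Luce(1959)]{Luce59}
R.~Duncan Luce. \emph{Individual Choice Behavior: A Theoretical Analysis}. Wiley, 1959.

\bibitem[Madarasi(2026)]{Madarasi26}
P\'eter Madarasi. The complexity of Kemeny aggregation with three rankings. arXiv:2607.28588, 2026.

\bibitem[Mallows(1957)]{Mallows57}
Colin~L. Mallows. Non-null ranking models.~I. \emph{Biometrika}, 44(1/2):114--130, 1957.

\bibitem[Peters(2026)]{Peters26}
Dominik Peters. Kemeny rank aggregation is NP-hard for three voters. arXiv:2607.25540, 2026.

\bibitem[Plackett(1975)]{Plackett75}
Robin~L. Plackett. The analysis of permutations. \emph{Journal of the Royal Statistical Society, Series C}, 24(2):193--202, 1975.

\bibitem[Tversky(1969)]{Tversky69}
Amos Tversky. Intransitivity of preferences. \emph{Psychological Review}, 76(1):31--48, 1969.

\end{thebibliography}

\section{Appendix}

\subsection{Additional Preliminaries}

In a Plackett-Luce model, $a$ precedes $b$ with probability $\theta_a/(\theta_a+\theta_b)$. The margin of $a$ over $b$ is therefore
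\begin{equation}\label{eq:PL}
\frac{\theta_a-\theta_b}{\theta_a+\theta_b}=\tanh\frac{\ln\theta_a-\ln\theta_b}{2}.
\end{equation}

\begin{prop}[\citealp{Mallows57}; see Proposition~1 of \citealp{Li19}]
In a Mallows model, if $\Delta=\rank(\sigma^*,b)-\rank(\sigma^*,a)\ge1$, then $a$ precedes $b$ with probability
\[
\frac{\sum_{z=1}^{\Delta}z\phi^{z-1}}{\bigl(\sum_{z=0}^{\Delta-1}\phi^z\bigr)\bigl(\sum_{z=0}^{\Delta}\phi^z\bigr)}.
\]
\end{prop}

So the margin of $a$ over $b$ is an odd function $g_\phi(\Delta)$ of the signed rank difference. For $\phi=e^{-t}<1$, the probability above equals $\frac{\Delta+1}{1-\phi^{\Delta+1}}-\frac{\Delta}{1-\phi^\Delta}$. The function $\frac{2x}{1-e^{-x}}-x=x\coth(x/2)$ has derivative
\[
\psiM(x)=\frac{\sinh x-x}{\cosh x-1},
\]
and hence
\begin{equation}\label{eq:integral}
g_\phi(\Delta)=\frac1t\int_{t\Delta}^{t(\Delta+1)}\psiM(x)\,dx\qquad(\Delta\ge1).
\end{equation}
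The function $\psiM$ is odd and extends smoothly to $0$, where $\psiM(x)=x/3+O(x^3)$. As $x\to\infty$, we have $1-\psiM(x)=O(xe^{-x})$. Its derivative $(x\sinh x-2\cosh x+2)/(\cosh x-1)^2$ is bounded, and it is positive because the numerator is $\sum_{i\ge2}(2i-2)x^{2i}/(2i)!$. By \eqref{eq:integral}, $g_\phi$ is strictly increasing on the nonzero integers, and
\begin{align}
g_\phi(\Delta)&=\psiM(t\Delta)+O(t),\label{eq:coarse}\\
g_{1-\rho}(\Delta)&=\frac\rho6\,(2\Delta+\sgn\Delta)+O(\rho^2m^2)\qquad\text{if }|\Delta|<m\text{ and }0<\rho\le1/m.\label{eq:fine}
\end{align}
For \eqref{eq:fine}, integrate the expansion at $0$ and use $t=\rho+O(\rho^2)$. Given two reference rankings $\sigma_1,\sigma_2$, we write $\Delta_i(a,b)=\rank(\sigma_i,b)-\rank(\sigma_i,a)$.

\begin{lemma}[after \citealp{Conitzer06}]\label{lem:blocks}
Let the alternatives be partitioned into internally ordered blocks. Suppose that all members of a block have the same margin against any given alternative outside it, and that each member has a nonnegative margin over the later members of its block. Then some ranking of maximum score lists every block contiguously and in its internal order.
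\end{lemma}

\begin{proof}
Start from an optimal ranking and treat one block at a time. Fix the order of the alternatives outside the block. The contribution of a member against them depends only on the gap it occupies, in the same way for every member. Move the whole block, in its internal order, to the best occupied gap. The score does not decrease, and no block that was already contiguous is split.
\end{proof}

\subsection{Relevant Computational Problems}

\begin{prop}[\textsc{Planar Monotone 3-SAT}; \citealp{dBK12}]\label{prop:sat}
Satisfiability is NP-complete for CNF formulas of the following kind. Each clause has at most three literals, which are all positive or all negative. The formula is given with a crossing-free rectilinear drawing in which the variables lie on a horizontal line, the positive clauses lie above it, the negative clauses lie below it, and each occurrence is a vertical segment from a clause to a variable.
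\end{prop}

We need one consequence of the drawing. Clauses of the same sign are \emph{noncrossing}: there are no sites $j_1<j_2<j_3<j_4$ with $j_1,j_3$ in one clause and $j_2,j_4$ in another clause of the same sign.

\subsection{Proofs of Lemmas~\ref{lem:label} and~\ref{lem:heights}}\label{app:sites}

\begin{proof}[Proof of Lemma~\ref{lem:label}]
Given a satisfying assignment, make a master late if its variable is true and early otherwise. Give every occurrence the label opposite to that of its master. Each occurrence--master pair then contains both labels. Each positive clause contains an early occurrence, and each negative clause contains a late one.

Conversely, given a labeling that satisfies all constraints, make a variable true if and only if its master is late. A positive clause has an early occurrence $o$, and the constraint $\{o,v\}\in\Cl$ forces its master $v$ to be late. A negative clause has a late occurrence $o$, and $\{v,o\}\in\Ce$ forces $v$ to be early. So every clause is satisfied.
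\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:heights}]
Reversing the order of the sites and exchanging positive with negative turns the second assertion into the first. It therefore suffices to construct $h$ and, for each $C\in\Cl$, an affine function $L_C$ with integer slope of absolute value at most $3N^2$, such that
\begin{equation}\label{eq:support}
h(j)=L_C(j)\ \text{ for }j\in C,\qquad h(j)>L_C(j)\ \text{ for }j\notin C,\ j>\min C.
\end{equation}
We then take $\alpha_C$ to be minus the slope of $L_C$.

For a negative clause $C$, put $I_C=[\min C,\max C]$ and $f_C(j)=2(\max C-j)+1$. This function is positive on $I_C$ and negative to its right. By the noncrossing property, if a site of a negative clause $C$ lies in $I_{C'}$ for another negative clause $C'$, then all of $C$ lies strictly between two consecutive sites of $C'$. With sums ranging over negative clauses, define
\[
h(j)=\begin{cases}
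\sum_{C':\,j\in I_{C'}}f_{C'}(j)&\text{if $j$ is a negative occurrence},\\
2N^2&\text{if $j$ is a master},\\
2N^2+(v-j)\bigl(3N^2-(v-j)\bigr)&\text{if $j$ is a positive occurrence with master $v$}.
\end{cases}
\]
All values lie in $\{1,\dots,5N^3\}$.

\medskip\noindent\textbf{Case I}: \emph{$C$ is a negative clause.}
Let $L_C=\sum_{C':\,I_{C'}\supseteq I_C}f_{C'}$. Its slope has absolute value at most $2N$, and $L_C<2N^2$ on $[N]$. This proves \eqref{eq:support} at masters and positive occurrences. If $j\in C$, then $j\in I_{C'}$ is equivalent to $I_{C'}\supseteq I_C$, so $h(j)=L_C(j)$.

Now let $j\notin C$ be a negative occurrence with $j>\min C$. A term that appears in $h(j)$ but not in $L_C(j)$ is positive. A term that appears in $L_C(j)$ but not in $h(j)$ has $j>\max C'$, so it is negative. At least one term of these two kinds exists. Indeed, if $j>\max C$, then $f_C$ appears only in $L_C(j)$. If $j<\max C$, then the clause containing $j$ is nested strictly inside $C$, and its term appears only in $h(j)$. Hence $h(j)>L_C(j)$.

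\medskip\noindent\textbf{Case II}: \emph{$C=\{o,v\}$ for a positive occurrence $o$ with master $v$.}
Let
\[
L_C(j)=2N^2+(v-j)\bigl(3N^2-(v-o)\bigr).
\]
The sites between $o$ and $v$ are positive occurrences with master $v$. So for $o\le j\le v$ we have $h(j)-L_C(j)=(v-j)(j-o)$, which is zero at the two ends and positive between them. For $j>v$ we have $L_C(j)\le N-N^2\le0<h(j)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ideal}}

\begin{proof}
Apply Lemma~\ref{lem:blocks}, treating each $c_C$ as a block of size one. We may then restrict attention to rankings in which every $P_j$ and $Q_j$ is contiguous and in list order. We call the union of these $2N$ blocks the \emph{backbone}.

\paragraph{The backbone}
The total margin between $P_j$ and $Q_j$ is zero. For $i<j$, the total margin of either of $P_i,Q_i$ over either of $P_j,Q_j$ is at least $\eta B^2/4=N^{18}/4$. Call an order of the backbone blocks \emph{canonical} if their indices are nondecreasing. All canonical orders give the backbone the same score $S_0$, and every other order gives it at most $S_0-N^{18}/2$. Canonical orders correspond to labelings: site $j$ is early if $P_j$ precedes $Q_j$, and late otherwise.

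\paragraph{One constraint}
Fix a canonical order and a constraint $C$. Suppose that the backbone blocks ranked before $c_C$ are $P_1,\dots,P_i$ and $Q_1,\dots,Q_j$. We call this \emph{position} $(i,j)$. Always $|i-j|\le1$. Position $(j-1,j)$ is available exactly when site $j$ is late, and position $(i,i-1)$ exactly when site $i$ is early.

Let $G_C(i,j)$ be the total margin of these blocks over $c_C$, and let $K_C$ be the total margin of the whole backbone over $c_C$. The pairs between $c_C$ and the backbone contribute $2G_C(i,j)-K_C$ to the score. Let $r$ be the number of $P$-blocks before $c_C$ in the list order. Then
\[
G_C(i,j)=p_r-|p_i-p_r|-s(c_C)\,q_j-\eta\sum_{l=1}^j l\,(q_l-q_{l-1}).
\]
The last term is $O(\eta N^2B)=O(N^5)$. Since $q_j=Bj+O(N^{11})$ and $U\alpha_C/B=O(N^{-6})$, we also have $(U\alpha_C/B)\,q_j=U\alpha_Cj+O(N^5)$. Therefore
\begin{equation}\label{eq:G}
G_C(i,j)=p_r-|p_i-p_r|\pm q_j-U\alpha_Cj+O(N^5),
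\end{equation}
with the plus sign for $C\in\Cl$ and the minus sign for $C\in\Ce$.

\medskip\noindent\textbf{Case I}: \emph{$C\in\Cl$, so that $r=\min C-1$.}
For $j\ge\min C$, equations \eqref{eq:pq} and \eqref{eq:G} give
\[
G_C(j-1,j)=2p_r+B-U\bigl(h(j)+\alpha_Cj\bigr)+O(N^5).
\]
By Lemma~\ref{lem:heights}, the expression before the error term takes a common value $T_C$ for $j\in C$, and is at most $T_C-U$ for the other $j\ge\min C$. Note that $T_C=2p_r+B+O(N^{10})$. For an arbitrary position, \eqref{eq:G} gives
\[
G_C(i,j)=2p_r+B\bigl(j-i-2\max\{r-i,0\}\bigr)+O(N^{11}).
\]
The coefficient of $B$ is at most zero unless $j=i+1$ and $i\ge r$, which are the positions just treated. So all other positions have $G_C(i,j)\le T_C-B/2$.

\medskip\noindent\textbf{Case II}: \emph{$C\in\Ce$, so that $r=\max C$.}
For $1\le i\le\max C$, we get
\[
G_C(i,i-1)=B+U\alpha_C-U\bigl(h'(i)+\alpha_Ci\bigr)+O(N^5).
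\]
The expression before the error term takes a common value $T_C=B+O(N^{10})$ for $i\in C$, and is at most $T_C-U$ for the other $i\le\max C$. For an arbitrary position,
\[
G_C(i,j)=B\bigl(i-j-2\max\{i-r,0\}\bigr)+O(N^{11}),
\]
so again all other positions have $G_C(i,j)\le T_C-B/2$.

\medskip
In both cases, the maximum of $G_C$ over the available positions is $T_C+O(N^5)$ if the labeling satisfies $C$, and is at most $T_C-U+O(N^5)$ if it does not.

\paragraph{All constraints}
Put
\[
S^*=S_0+\sum_C(2T_C-K_C)-U.
\]
The at most $2N$ alternatives $c_C$ can be positioned independently, and the pairs among them contribute $O(N^2)$ in total. If $\Phi$ is satisfiable, Lemma~\ref{lem:label} thus gives a ranking of score at least $S^*+U-O(N^6)$.

If $\Phi$ is unsatisfiable, every labeling violates a constraint. So every ranking with a canonical backbone has score at most $S^*-U+O(N^6)$. It remains to consider noncanonical backbones. The absolute margins of all pairs that involve some $c_C$ sum to $O(N^2B)=O(N^{17})$, and $|S^*-S_0|=O(N^{17})$ as well. Such a ranking therefore has score at most $S^*-N^{18}/2+O(N^{17})$. Since $U=N^7$, the lemma follows for large $N$.
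\end{proof}

\subsection{Proof of Lemma~\ref{lem:robust}}\label{app:robust}

\begin{proof}
We first show that for any realization $\nu$, including $\mu^*$ itself, every optimal ranking has $Y$ in list order. Otherwise, two members of $Y$ are out of order and have only members of $X$ between them. Exchange these two. Their own pair gains $2-O(\eps)$, and the other pairs lose at most $O(\eps|X|)=o(1)$ in total. This contradicts optimality.

Let $J=\sum(\nu(a_i,a_j)-1)$, where the sum is over $i<j$ with $a_i,a_j\in Y$. If $\sigma$ has $Y$ in list order, then
\[
\bigl|\score_\nu(\sigma)-\score_{\mu^*}(\sigma)-J\bigr|=O\bigl(\eps|X|^2+\eps^2|X||Y|\bigr)=O(1).
\]
Hence $\opt(\nu)=\opt(\mu^*)+J+O(1)$. By Lemma~\ref{lem:ideal}, we can take $S=S^*+J$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

\begin{proof}
If $f$ is odd and strictly increasing, then $f(x)+f(y)$ has the sign of $x+y$. In case (a), equation \eqref{eq:PL} thus shows that $\mu_\D(a,b)$ has the sign of $\ln(\theta^{(1)}_a\theta^{(2)}_a)-\ln(\theta^{(1)}_b\theta^{(2)}_b)$. In case (b) with $\phi<1$, it has the sign of $\Delta_1(a,b)+\Delta_2(a,b)$. With $\phi=1$, all margins vanish. In every case, the stated ranking collects $|\mu_\D(a,b)|$ from each pair. It has maximum score, so it is optimal by \eqref{eq:score}.
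\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

Parts (a) and (b) use the same cancellation between the two components.

\begin{lemma}\label{lem:link}
Let $\psi$ be $x\mapsto\tanh(x/2)$ or $\psiM$, and fix $\lambda\in(0,1)$. Let $\xi>0$ solve $\psi(\xi)=\lambda$, and put $\kappa=\lambda/\psi'(\xi)$. Define
\[
u_0(a)=\kappa\eps s(a)\quad(a\in X),\qquad u_0(a)=\xi+\kappa\eps s(a)\quad(a\in Y).
\]
Suppose that $u=u_0+O(\eps^2)$, and that $v(a_i)-v(a_j)\ge N$ whenever $i<j$. Then
\[
\nu(a,b)=\lambda^{-1}\psi\bigl(u(a)-u(b)\bigr)+\psi\bigl(v(a)-v(b)\bigr)
\]
is a realization.
\end{lemma}

\begin{proof}
Let $a$ precede $b$ in the list order. The second term is $1-O(Ne^{-N})=1-O(\eps^2)$. If $a$ and $b$ are in the same tier, the first term is $O(\eps)$. Otherwise $a\in X$ and $b\in Y$. By Taylor expansion at $-\xi$, the first term is then
\[
\lambda^{-1}\bigl(-\lambda+\psi'(\xi)\,\kappa\eps\,(s(a)-s(b))\bigr)+O(\eps^2)=-1+\eps\,(s(a)-s(b))+O(\eps^2).\qedhere
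\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
The margins of each mixture are rational and computable in polynomial time. By \eqref{eq:score}, the problems are in NP.

It suffices to prove hardness for $k=2$. For $k\ge3$, make all components identical except for one of smallest weight. This gives a two-component mixture in which one weight is at most $1/3$. In parts (a) and (b), we may thus assume that the weights are $(\gamma,1-\gamma)$ with $\gamma>1/2$, and we put $\lambda=(1-\gamma)/\gamma\in(0,1)$. Given part (b), part (c) needs a proof only for the weights $(\frac12,\frac12)$.

In each part we construct, in polynomial time, a mixture on $m$ alternatives with $\mu_\D=\zeta\nu$, where $\zeta\ge N^{-O(1)}$ is rational. We also compute a rational $S$ such that
\begin{equation}\label{eq:gap}
\opt(\nu)\ge S+1\ \text{ if $\Phi$ is satisfiable},\qquad\opt(\nu)\le S-1\ \text{ otherwise}.
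\end{equation}
Put $\delta=\frac12\binom m2-\frac12\zeta S$. By \eqref{eq:score}, the minimum expected time is at most $\delta-\zeta/2$ in the first case and at least $\delta+\zeta/2$ in the second. This gives NP-hardness. Expected times are at most $m^2$, so an approximation within the factor $1+\zeta/(2m^2)$ would distinguish the two cases. This excludes an FPTAS.

\medskip\noindent(a) \emph{Two Plackett-Luce components with unequal weights}
\medskip

For $\psi(x)=\tanh(x/2)$, the numbers $e^\xi=(1+\lambda)/(1-\lambda)$ and $\kappa=2\lambda/(1-\lambda^2)$ are rational. Take $A=X\cup Y$ and
\[
\theta^{(1)}_a=\begin{cases}1+\kappa\eps s(a)&\text{if }a\in X,\\ e^\xi\,(1+\kappa\eps s(a))&\text{if }a\in Y,\end{cases}
\qquad\qquad\theta^{(2)}_{a_i}=3^{-Ni}.
\]
These are positive rationals of polynomial length. The functions $u=\ln\theta^{(1)}$ and $v=\ln\theta^{(2)}$ satisfy the hypotheses of Lemma~\ref{lem:link}. By \eqref{eq:PL}, the matrix $\nu=\mu_\D/(1-\gamma)$ is a realization, and Lemma~\ref{lem:robust} gives \eqref{eq:gap}.

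\medskip\noindent(b) \emph{Two Mallows components with unequal weights and a common dispersion}
\medskip

Here distances are rank differences, so we create them with \emph{dummy} alternatives. We call $a_1,\dots,a_M$ the \emph{original} alternatives. Set
\[
\phi=1-\eps^2/M,\qquad t=-\ln\phi,\qquad W=NM/\eps^2.
\]
Then $t=\Theta(\eps^2/M)$ and $tW\ge N$. Take $\xi$, $\kappa$ and $u_0$ from Lemma~\ref{lem:link} with $\psi=\psiM$.

\paragraph{Reference rankings}
For $i\in[M]$, choose an integer $z_i$ within distance $1$ of $(2\xi-u_0(a_i))/(Mt)$, and put $r_i=Mz_i+i$. These are distinct positive integers, and
\begin{equation}\label{eq:ranks}
tr_i=2\xi-u_0(a_i)+O(\eps^2)\in[\xi-o(1),\,2\xi+o(1)].
\end{equation}
Choose also an integer $r^*$ within distance $1$ of $3\xi/(2t)$. These choices need $\xi$, $\kappa$ and $t$ only to inverse polynomial accuracy, so bisection and power series find them in polynomial time.

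Let the \emph{core} be a list of length $\max_ir_i$ that has $a_i$ in position $r_i$ and dummies elsewhere. Let $D^+$ be the sublist of dummies in positions up to $r^*$, and $D^-$ the sublist of the remaining dummies. Let $Z,F_0,\dots,F_M$ be further lists of $W$ new dummies each, and let $F$ be the concatenation of $F_0,\dots,F_M$. The reference rankings, with weights $\gamma$ and $1-\gamma$ respectively, are
\begin{align*}
\sigma_1&=(\text{core},\ Z,\ F),\\
\sigma_2&=(D^+,\ F_0,\ a_1,\ F_1,\ a_2,\ \dots,\ a_M,\ F_M,\ D^-,\ Z).
\end{align*}
There are $O(MW)$ alternatives. Put $\nu=\mu_\D/(1-\gamma)$. By \eqref{eq:coarse},
\[
\nu(a,b)=\lambda^{-1}\psiM\bigl(t\Delta_1(a,b)\bigr)+\psiM\bigl(t\Delta_2(a,b)\bigr)+O(\eps^2).
\]
Apply Lemma~\ref{lem:link} with $u(a_i)=2\xi-tr_i$ and $v(a_i)=-t\rank(\sigma_2,a_i)$. It shows that the restriction $\nu_{\mathrm{orig}}$ of $\nu$ to the original alternatives is a realization.

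\paragraph{Dummies against originals}
Let $a$ be original. For a pair $(z,a)$ with $z\in D^+$, or a pair $(a,z)$ with $z\in D^-$, we have $t\Delta_2\ge N$, and \eqref{eq:ranks} gives $t\Delta_1\ge-\xi/2-o(1)$. The margin of such a pair is at least $1-\psiM(\xi/2)/\lambda-o(1)$, which is positive. If $z\in Z$, then $a$ precedes $z$ in both reference rankings, so $\nu(a,z)>0$. If $z\in F$, then $t\Delta_1(a,z)\ge N$, so $\nu(a,z)\ge\lambda^{-1}-1-o(1)>0$. Thus $D^+$ has positive margins over all originals, and the originals have positive margins over all other dummies.

\paragraph{Dummies among themselves}
Let $\nu_{\mathrm{dum}}$ be the restriction of $\nu$ to the dummies. Suppose that $z$ precedes $z'$ in both reference rankings. Since $g_\phi$ is odd and strictly increasing, $\nu(z,z')>0$ and $\nu(z,b)\ge\nu(z',b)$ for all other $b$. If a ranking puts $z'$ before $z$, exchanging them raises its score by
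\[
2\nu(z,z')+2\sum_{b\text{ between them}}\bigl(\nu(z,b)-\nu(z',b)\bigr)>0.
\]
So an optimal ranking for $\nu_{\mathrm{dum}}$ begins with the list $D^+$ and continues with a merge of the three lists $D^-$, $Z$ and $F$. Dynamic programming finds the best merge in polynomial time. A state records how much of each list has been placed, and placing the next dummy earns its total margin over the unplaced dummies. Hence we can compute $\opt(\nu_{\mathrm{dum}})$.

Insert an optimal ranking of the originals directly after $D^+$ in an optimal ranking of the dummies. This maximizes the contributions of all three kinds of pairs at once, so
\begin{equation}\label{eq:split}
\opt(\nu)=\opt(\nu_{\mathrm{orig}})+\opt(\nu_{\mathrm{dum}})+\sum_{a\text{ original}}\ \sum_{z\text{ dummy}}|\nu(a,z)|.
\end{equation}
Adding the last two terms to the threshold of Lemma~\ref{lem:robust} gives \eqref{eq:gap}.

\medskip\noindent(c) \emph{Two Mallows components with equal weights}
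\medskip

We use the term $\sgn\Delta$ in \eqref{eq:fine}. The first component will cancel the linear part of the second and leave this term intact. Set
\[
R=\eps^{-2},\qquad m=R(M+1),\qquad\rho=\eps^2/m^2,\qquad\phi_1=1-\rho/R,\qquad\phi_2=1-\rho.
\]
Let $u(a)=\eps s(a)$ for $a\in X$, and $u(a)=1+\eps s(a)$ for $a\in Y$. Place the original alternatives at
\[
\rank(\sigma_1,a_i)=\Bigl\lfloor R\Bigl(M+1-i-\frac{u(a_i)}2\Bigr)\Bigr\rfloor,\qquad\rank(\sigma_2,a_i)=i.
\]
Since $-2\eps\le u\le1+2\eps$, the positions in $\sigma_1$ are distinct and lie in $[m]$. Fill the remaining positions of both rankings with $m-M$ dummies, in the same relative order. Put $\nu=(12/\rho)\,\mu_\D$. By \eqref{eq:fine},
\begin{equation}\label{eq:equal}
\nu(a,b)=\sgn\Delta_2(a,b)+2\Delta_2(a,b)+\frac2R\,\Delta_1(a,b)+O(\eps^2).
\end{equation}
For $i<j$, we have $\Delta_2(a_i,a_j)=j-i$ and $\frac2R\Delta_1(a_i,a_j)=2(i-j)+u(a_i)-u(a_j)+O(\eps^2)$. Hence
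\[
\nu(a_i,a_j)=1+u(a_i)-u(a_j)+O(\eps^2).
\]
This is $1+O(\eps)$ within a tier and $\eps(s(a_i)-s(a_j))+O(\eps^2)$ across tiers. So $\nu_{\mathrm{orig}}$ is a realization.

For a dummy $z$, we have $\Delta_2(a_i,z)\ge M+1-i$ and $\Delta_1(a_i,z)\ge-\rank(\sigma_1,a_i)$. Equation \eqref{eq:equal} then gives $\nu(a_i,z)\ge1+u(a_i)-O(\eps^2)>0$. The two reference rankings agree on the dummies, so their common order attains $\opt(\nu_{\mathrm{dum}})$. Ranking all originals before all dummies shows that \eqref{eq:split} holds again, and Lemma~\ref{lem:robust} gives \eqref{eq:gap}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:affine}}\label{app:affine}

\begin{proof}
Take the instance from part (a) above, with its $\nu$, $S$ and $\zeta=1-\gamma$. Replace each alternative by $r$ copies with the same parameters, where $r=\lfloor2c_0M/(c_1\zeta)\rfloor+1$. By \eqref{eq:PL}, copies of one alternative have margin zero, and all other margins are unchanged. By Lemma~\ref{lem:blocks}, the maximum score of the new mixture is $r^2\zeta\opt(\nu)$.

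Put $\delta_r=\frac12\binom{rM}2-\frac12r^2\zeta S$. The minimum expected Kendall's Tau distance is at most $\delta_r-r^2\zeta/2$ if $\Phi$ is satisfiable, and at least $\delta_r+r^2\zeta/2$ otherwise. The term $c_0\cdot\#\mathrm{moves}$ lies between $0$ and $c_0rM<c_1r^2\zeta/2$. So some ranking has expected time at most $c_1\delta_r$ if and only if $\Phi$ is satisfiable.
\end{proof}

\end{document}
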